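# On the converse to the exponential value of labeled samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier is to be designed from $l$ labeled and $u$ unlabeled samples, drawn from an unknown member of a given set of distributions. Castelli and Cover showed that for identifiable mixtures and $u=\infty$ the excess risk decays exponentially in $l$, because the labels have only to choose between two classifiers. We prove that choosing from a list is the only way in which an exponential rate can arise. In any model, a rule with excess risk $O(e^{-tl}+r(u))$, where $r$ decays at most polynomially, can be converted into a countable list of rules that use no labels, one of which has excess risk $O(r(u)^{1-\varepsilon})$. Conversely, labels can choose from such a list at every subexponential rate. For Borel families of densities this gives a necessary and sufficient condition for nearly exponential decay. When $u=\infty$, the condition is that countably many Bayes classifiers suffice for each marginal.

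We also find the exponent. For $u=\infty$ and any model, it is the infimum $\alpha^*$ of the Chernoff information between distributions with the same marginal and no common Bayes classifier. For $u=e^{\beta l}$, and a class of models containing all σ-compact identifiable families, it is $\min\{\alpha^*,\beta\gamma^*\}$, where $\gamma^*$ is the best polynomial rate of a list of label-free rules.

## 1. Introduction

In many recognition problems observations are cheap and labels are not, and one would like to know what each kind of data contributes. Castelli and Cover (1995) posed this as the problem of finding the probability of error $R(l,u)$ attainable with $l$ labeled and $u$ unlabeled samples. For an identifiable mixture $\eta f_1+\bar\eta f_2$, an infinite unlabeled sample reveals the Bayes classifier up to an exchange of the classes, and they obtained

$$R(l,\infty)-R^*=e^{-\alpha l+o(l)},\qquad \alpha=-\log\Big(2\sqrt{\eta\bar\eta}\int\sqrt{f_1f_2}\Big),\tag{1}$$

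where $R^*$ is the Bayes risk. They expected unlabeled samples to reduce the risk only polynomially, which suggests the law

$$R(l,u)-R^*\approx e^{-\alpha l}+u^{-\gamma}.\tag{2}$$

Later work gives sufficient conditions for bounds of this kind. It covers parametric mixtures (Ratsaby and Venkatesh, 1995; Castelli and Cover, 1996), the cluster assumption (Rigollet, 2007), and nonparametric mixtures for which an estimator is supplied (Dan et al., 2018); see the survey by Mey and Loog (2019). Göpfert et al. (2019) asked when unlabeled data can change a learning rate, gave examples, and warned that conclusions for $u=\infty$ may fail for finite $u$. Exponential and nearly exponential rates have been characterized for supervised learning of a class of classifiers under all marginals (Bousquet et al., 2021; Hanneke and Moran, 2026). That setting does not include the link between marginal and labels that produces (1).

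This paper treats an arbitrary set of distributions. The main step is an inequality that removes the labels from any classification rule (Theorem 1). It shows that a countable form of identifiability is necessary for (2), and that $\gamma$ is determined by a problem in which no labels appear. From it we obtain a necessary and sufficient condition for nearly exponential decay (Theorem 3). We then find the exponent without assuming identifiability (Theorem 4), the relative value of the two kinds of sample (Corollary 2), and a criterion for strictly exponential decay (Theorem 5).

The framework is as follows. A *law* $P$ is a distribution of $(X,\theta)$ on $\mathbb R^d\times\{1,2\}$, with marginal $\mu_P$ and posterior $\pi_P(x)=P\{\theta=1\mid X=x\}$. A *model* $\mathcal P$ is a set of laws, and $\mathcal P_\mu$ is the set of its members with marginal $\mu$. A *classifier* is a Borel function $g:\mathbb R^d\to[0,1]$, giving the probability of deciding class 1. Its probability of error exceeds $R^*$ by

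$$e_P(g)=\int\big[(2\pi_P-1)^+(1-g)+(2\pi_P-1)^-g\big]\,d\mu_P.\tag{3}$$

Two laws are *rivals* if they have the same marginal and $(2\pi_P-1)(2\pi_Q-1)<0$ with positive probability. There is then a $\rho>0$ with

$$e_P(g)+e_Q(g)\ge\rho\quad\text{for every }g.\tag{4}$$

A *rule* $A$ specifies, for each $(l,u)$, a $[0,1]$-valued Borel function of the training set and the new observation $X_0$. Its expected excess risk is $\Delta_A(P;l,u)$. For a *label-free* rule $U$, which sees only unlabeled samples, we write $\Delta_U(P;u)$. When $u=\infty$ the rule is told $\mu_P$, and may be chosen separately for each marginal. As in (1), the law is held fixed while the samples grow: constants in $O(\cdot)$ may depend on $P$, but not on $l,u\ge1$.

A *rate* is a nonincreasing sequence $r(u)\in(0,1]$ with $r(u)\to0$ and $\inf_u r(2u)/r(u)>0$. Every rate is bounded below by a multiple of a power of $u$. Every sequence $b(u)\to0$ in $(0,1]$ is bounded above by a rate, namely $\sup_n b(n)\min\{1,n/u\}$.

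When all marginals have densities with respect to one σ-finite measure, we identify $P$ with its joint density $p$ and put $\|P-Q\|=\int|p-q|$. This metric is separable, and

$$|\Delta_A(P;l,u)-\Delta_A(Q;l,u)|\le(l+u+2)\|P-Q\|.\tag{5}$$

Such a model is *analytic* if it is a continuous image of a Polish space, as every Borel set of densities is. It is *σ-compact* if it is a countable union of compact sets, as are the usual parametric families and many smoothness classes.

We use three standard facts.

- The rational-valued step functions built on finitely many dyadic cubes provide a countable set $\mathcal G$ of classifiers that is dense among all classifiers in $L^1(\mu)$, for every $\mu$.
- Every collection of Borel sets has a *$\mu$-essential union*: a union of countably many members that contains each member up to a null set.
- Let $\hat\mu$ be the empirical distribution of $u$ observations from $\mu$, and let $|\cdot|_\infty$ be the supremum distance between distribution functions. For positive constants $c,c'$ depending only on $d$ (Kiefer and Wolfowitz, 1958),

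$$\Pr\{|\hat\mu-\mu|_\infty>y\}\le c'e^{-cuy^2}.\tag{6}$$

## 2. Removing the labels from a classification rule

We first show that the labeled sample can be replaced by a rough approximation $h$ of the posterior. Nothing is assumed about the rule or the law.

**Theorem 1.** *Let $A$ be a rule, let $h:\mathbb R^d\to[0,1]$ be Borel, and let $0<\delta\le1/16$. For all $l\ge1$, $u\ge0$ and $N\ge2l$, there is a label-free rule $U$ such that*

$$\Delta_U(P;u+N)\le2e^{12\delta l}\,\Delta_A(P;l,u)+e^{-\delta N/3}\tag{7}$$

*for every law $P$ with $\int|\pi_P-h|\,d\mu_P\le\delta$.*

**Proof.** Split the observations into a pool $x_1,\dots,x_N$ and $u$ others. Hold all of them, and $X_0$, fixed.

For $v\in[0,1]^N$ perform the following experiment. Draw indices $J_1,\dots,J_l$ from the pool uniformly without replacement, and draw independent uniform variables $\xi_1,\dots,\xi_l$ on $[0,1]$. Give $x_{J_i}$ the label 1 if $\xi_i<v_{J_i}$, and the label 2 otherwise. Run $A$ on these labeled points, the $u$ other observations and $X_0$. Let $\bar A(v)$ be the mean output, and put

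$$V=\Big\{v\in[0,1]^N:\sum_j|v_j-h(x_j)|<2\delta N\Big\},\qquad\kappa=e^{-12\delta l}.$$

Take $v,w\in V$ and run their experiments with the same $J_i$ and $\xi_i$. Given the first $i-1$ steps, the probability that the $i$th labels differ is the average of $|v_j-w_j|$ over the unused indices. More than $N/2$ indices are unused, and $\sum_j|v_j-w_j|<4\delta N$, so this probability is at most $8\delta$. Since $1-y\ge4^{-y}$ on $[0,1/2]$, the two training sets coincide with probability at least $(1-8\delta)^l\ge4^{-8\delta l}\ge\kappa$. Hence

$$|\bar A(v)-\bar A(w)|\le1-\kappa\qquad(v,w\in V).\tag{8}$$

Define

$$U=1\ \text{ if }\ \inf_{v\in V}\bar A(v)\ge\kappa/2,\qquad U=0\ \text{ otherwise}.$$

This uses no labels. It is Borel, because $\bar A$ is a polynomial in $v$ and the infimum may be taken over rational points.

If $U=0$, some $v\in V$ has $\bar A(v)<\kappa/2$, and (8) gives $1-\bar A(w)>\kappa/2$ for all $w\in V$. In either case, therefore,

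$$U\le\frac2\kappa\bar A(w)\quad\text{and}\quad1-U\le\frac2\kappa\big(1-\bar A(w)\big)\qquad(w\in V).$$

Let $w^*=(\pi_P(x_j))_{j\le N}$, and regard $U$ and $\bar A(w^*)$ as functions of $X_0$. By (3),

$$e_P(U)\le\frac2\kappa\,e_P(\bar A(w^*))+\mathbf 1\{w^*\notin V\}.$$

Now take expectations over the observations. The experiment with $w^*$ produces $l$ independent draws from $P$, independent of the other $u$ observations. As $e_P$ is affine, $E\,e_P(\bar A(w^*))=\Delta_A(P;l,u)$.

Finally, $D=\sum_j|\pi_P(x_j)-h(x_j)|$ is a sum of independent $[0,1]$-valued variables with means at most $\delta$. Thus $E\,2^D\le e^{\delta N}$, and

$$\Pr\{w^*\notin V\}=\Pr\{D\ge2\delta N\}\le(e/4)^{\delta N}\le e^{-\delta N/3}.\qquad\square$$

**Interpretation.** It would not be enough to feed $A$ with labels generated from $h$. Those labels may come from a law outside the model, where $A$ promises nothing. The proof examines every labeling compatible with $h$. By (8), such labelings can make at most one of the two decisions nearly certain, and $U$ never contradicts that decision.

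If $\Delta_A=O(e^{-tl})$, any fixed $\delta<t/12$ makes the first term of (7) exponentially small. A single $h\in\mathcal G$, which is a finite amount of information, then does the work of the labels at all sample sizes. Taking $u=0$ and $N=2l$ shows that this applies to supervised learning as well: every exponential learning curve has an exponential label-free counterpart, given $h$ and $\delta$.

Running a learner on many labelings of an unlabeled sample is a device of Hopkins et al. (2022), whose list of classifiers grows with the sample size. The stability of subsampling in (8) is also used in defenses against data poisoning (Jia et al., 2021).

**Definition.** A model is *countably identifiable at rate $r$* if there are label-free rules $U_1,U_2,\dots$ such that every $P\in\mathcal P$ satisfies $\Delta_{U_k}(P;u)=O(r(u))$ for some $k$.

The index $k$ depends on $P$ but not on $u$. It generalizes the binary variable with which Castelli and Cover match components to classes.

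**Corollary 1.** *Let $\mathcal P$ be any model and $r$ a rate. Suppose that one rule satisfies*

$$\Delta_A(P;l,u)=O\big(e^{-t(P)l}+r(u)\big),\qquad t(P)>0,\tag{9}$$

*for every $P\in\mathcal P$. Then $\mathcal P$ is countably identifiable at rate $r^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$.*

**Proof.** We construct one rule for each rational $t>0$ and each $h\in\mathcal G$. Given $n$ observations, apply Theorem 1 with

$$\delta=\min\{1/16,\varepsilon t/12\},\qquad u=N=\lfloor n/2\rfloor,\qquad l=\lceil t^{-1}\log(1/r(u))\rceil.$$

Since $l\to\infty$ and $l=O(\log n)$, this is possible for all large $n$. For other $n$ the rule is arbitrary.

Given $P$, choose $t\le t(P)$, and then $h$ within $\delta$ of $\pi_P$. We have $e^{-tl}\le r(u)$ and $e^{12\delta l}\le e^tr(u)^{-\varepsilon}$. The right side of (7) is therefore $O(r(u)^{1-\varepsilon})+e^{-\delta u/3}=O(r(n)^{1-\varepsilon})$. □

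The corollary also covers rules designed for a prescribed nondecreasing sequence $u(l)\to\infty$. Suppose that $\Delta_A(P;l,u(l))=O(e^{-t(P)l})$, and let $L(u)$ be the largest $l$ with $u(l)\le u$, or 0 if there is none. Discarding surplus samples gives a rule with excess risk

$$O\big(e^{-t(P)l}+e^{-t(P)L(u)}\big).\tag{10}$$

This implies (9) for any rate $r\ge1/(1+L)$.

## 3. When labeled samples have exponential value

We next ask how well labels can choose from a list of label-free rules. Comparing the final classifiers on the labeled sample is not enough, since their risks may differ by far less than $1/l$ and still by far more than $r(u)$. We instead test each rule's claim to converge at rate $r$, using the small sample sizes at which a false claim can be detected.

**Theorem 2.** *Let $U_1,U_2,\dots$ be label-free rules, let $r$ be a nonnegative sequence, and let $\psi(l)=o(l)$. There is a rule $A$ such that*

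$$\Delta_A(P;l,u)=O\big(e^{-\psi(l)}+r(u)\big)$$

*for every law $P$ that satisfies $\Delta_{U_k}(P;u)=O(r(u))$ for some $k$.*

**Proof.** Repeat each rule infinitely often in the list. Each law in question then has a *valid* index $k$, meaning that $\Delta_{U_k}(P;n)\le kr(n)$ for all $n$. Write $\mathcal G=\{g_1,g_2,\dots\}$ and

$$m_{kni}=\Delta_{U_k}(P;n)-e_P(g_i)-kr(n).$$

Since $\inf_ie_P(g_i)=0$, the index $k$ is valid exactly when $m_{kni}\le0$ for all $n$ and $i$.

The number $m_{kni}+kr(n)$ is a difference of two error probabilities. It is therefore the mean of a known $[-1,1]$-valued function of $n+1$ labeled samples. Given an integer $M$, divide the labeled sample into $b=\lfloor l/(M+1)\rfloor$ blocks of size $M+1$. Averaging over blocks gives estimates $\hat m_{kni}$ for $k,n,i\le M$. By Hoeffding's inequality, all of them are accurate to within $1/M$, except with probability at most

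$$2M^3\exp\{-b/(2M^2)\}.$$

For each fixed $M$ this is eventually below $e^{-\psi(l)}$. We may thus let $M=M_l\to\infty$ so slowly that the same is true. The rule has two stages.

*Stage 1.* From the labeled samples, find the least $k\le M$ such that $\hat m_{kni}\le1/M$ for all $n,i\le M$. Take $k=1$ if there is none.

*Stage 2.* Apply $U_k$ to the unlabeled samples.

Let $k^*$ be the least valid index. Each $k<k^*$ has a pair $(n,i)$ with $m_{kni}>0$. For large $l$, these finitely many indices and $k^*$ are at most $M$, and the corresponding means exceed $2/M$. Stage 1 then selects $k^*$ whenever the estimates are accurate, so $\Delta_A\le k^*r(u)+e^{-\psi(l)}$. The remaining values of $l$ are absorbed in the constant. □

Testing a countable list in order goes back to Cover (1973). For fixed predictors and squared loss, the counterpart of the case $r=0$ is due to Høgsgaard et al. (2026).

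Following Hanneke and Moran (2026), call the decay *nearly exponential* if $e^{-\psi(l)}$ is attainable for every $\psi(l)=o(l)$. Our main result determines when this happens.

**Theorem 3.** *Let $\mathcal P$ be an analytic model and $r$ a rate. The following are equivalent.*

*(a) For every $\varepsilon\in(0,1)$ and every $\psi(l)=o(l)$, some rule has $\Delta_A(P;l,u)=O(e^{-\psi(l)}+r(u)^{1-\varepsilon})$ for all $P\in\mathcal P$.*

*(b) For every $\varepsilon\in(0,1)$, the model is countably identifiable at rate $r^{1-\varepsilon}$.*

*The following are also equivalent.*

*(a′) For every $\psi(l)=o(l)$, some rule has $\Delta_A(P;l,\infty)=O(e^{-\psi(l)})$ for all $P\in\mathcal P$.*

*(b′) For every $\mu$, some countable set of classifiers contains a Bayes classifier for each member of $\mathcal P_\mu$.*

**Proof.** Theorem 2 shows that (b) implies (a). Applied to each $\mathcal P_\mu$, with constant rules and $r=0$, it shows that (b′) implies (a′).

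Assume (a). Write $\mathcal P=\{P_\tau:\tau\in T\}$, with $T$ Polish and $\tau\mapsto P_\tau$ continuous. Fix $\varepsilon$ and put $r_1=r^{1-\varepsilon}$. Call a subset of $T$ *small* if its image is countably identifiable at rate $r_1^{1-\varepsilon}$. Subsets and countable unions of small sets are small. Since $\varepsilon$ is arbitrary, it suffices to prove that $T$ is small.

Suppose it is not. The union of all small open sets is small, because $T$ has a countable base. Its complement $T^*$ is thus closed and nonempty. No nonempty relatively open subset of $T^*$ is small: if $W$ is open in $T$ and $W\cap T^*$ is small, then $W$ is small and misses $T^*$.

Let $W_1,W_2,\dots$ list a base of nonempty open sets of $T^*$, each occurring infinitely often. Starting from $l_0=0$, we can choose $l_n>l_{n-1}$ and $u_n$ such that

$$\inf_A\sup_{\tau\in W_n}\Delta_A(P_\tau;l_n,u_n)>n\big(e^{-l_n/n}+r_1(u_n)\big).\tag{11}$$

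Indeed, if no such pair existed, nearly minimax choices for each $(l,u)$ would form a rule with excess risk $O(e^{-l/n}+r_1(u))$ on $W_n$. By Corollary 1, $W_n$ would be small.

Put $\psi(l)=l/n$ for $l_{n-1}<l\le l_n$, so that $\psi(l)=o(l)$. Let $A$ be the rule supplied by (a). The sets

$$F_m=\big\{\tau\in T^*:\Delta_A(P_\tau;l,u)\le m\big(e^{-\psi(l)}+r_1(u)\big)\text{ for all }l,u\big\}$$

cover $T^*$, and they are closed by (5). By Baire's theorem some $F_m$ contains a set $W_n$, and we may take $n\ge m$. This contradicts (11), and (b) follows.

Finally assume (a′), and fix $\mu$. The model $\mathcal P_\mu$ is analytic and satisfies (a) with $r(u)=1/u$. Hence there are label-free rules $U_k$ such that each $P\in\mathcal P_\mu$ has $\Delta_{U_k}(P;u)\to0$ for some $k$. Let $g_{k,u}$ be the output of $U_k$ averaged over a sample of size $u$ from $\mu$, so that $e_P(g_{k,u})=\Delta_{U_k}(P;u)$. For each $k$, a subsequence converges weakly in $L^2(\mu)$ to a classifier $g_k$. The functional (3) is weakly continuous, so each $P\in\mathcal P_\mu$ has $e_P(g_k)=0$ for some $k$. □

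For σ-compact models, countable identifiability has a description that does not mention rules. It is reminiscent of the criterion of Dembo and Peres (1994) for hypothesis testing.

**Proposition 1.** *A σ-compact model is countably identifiable at some rate if and only if it is a countable union of compact sets, none of which contains two rivals.*

**Proof.** Given rules $U_k$ and a rate $r$, the sets

$$\{P:\Delta_{U_k}(P;u)\le mr(u)\text{ for all }u\},\qquad k,m\ge1,\tag{12}$$

cover the model. They are closed by (5) and contain no rivals by (4). This proves necessity.

Conversely, let $K$ be compact and contain no rivals. For each marginal $\mu$ occurring in $K$, let $g_\mu$ be the indicator of the essential union of the sets $\{\pi_P>1/2\}$, $P\in K_\mu$. It is a Bayes classifier for all of $K_\mu$.

Fix $\varepsilon>0$. The set $\{P\in K:e_P(g_\mu)\ge\varepsilon\}$ is compact and misses $K_\mu$. Its members thus satisfy $|\mu_P-\mu|_\infty>3b_\mu$ for some $b_\mu>0$. Cover the marginals of $K$ by finitely many open balls with centers $\mu_i$ and radii $b_{\mu_i}$. Use $g_{\mu_i}$ for the first $i$ with $|\hat\mu-\mu_i|_\infty\le2b_{\mu_i}$.

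Whenever $|\hat\mu-\mu_P|_\infty\le\min_ib_{\mu_i}$, such an $i$ exists and the excess risk is below $\varepsilon$. By (6), the minimax label-free excess risk on $K$ tends to zero. Countably many such sequences are all $O(r)$ for one rate $r$, as one sees by summing them with weights $2^{-k}$. □

**Example 1.** Identifiability alone does not suffice when $u$ is finite. Let $T$ be the set of continuous densities on $[0,1]$ with exactly one zero, located in $(0,1)$. Let the two classes lie on opposite sides of the zero. This is a low-density separation model of the kind studied by Ben-David et al. (2009). For $u=\infty$, one label gives zero error.

The set $T$ is a $G_\delta$ in $C[0,1]$, hence Polish. With class 1 on the left, the law depends continuously on the density. If the model were countably identifiable at some rate, Baire's theorem applied to (12) would give a label-free rule $U$ whose excess risk tends to zero uniformly on a ball of $T$.

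A small change near the zero turns the center of this ball into a density $f_0$ with exactly two zeros. Lifting one zero or the other gives two sequences in the ball whose laws converge to a pair of rivals with marginal $f_0$. By (5), the excess risk of $U$ tends to zero at both rivals, contrary to (4). It follows from Corollary 1 and (10) that no rule converges exponentially in $l$ throughout this model, however fast $u(l)$ grows.

## 4. The exponent and the relative value of the samples

The Chernoff information between two laws is

$$\mathrm{Ch}(P,Q)=-\log\inf_{0<s<1}\int p^{1-s}q^s.$$

Define

$$\alpha(P)=\inf\{\mathrm{Ch}(P,Q):Q\in\mathcal P\text{ is a rival of }P\},\qquad\alpha^*=\inf_{P\in\mathcal P}\alpha(P),$$

with $\inf\emptyset=\infty$. For identifiable mixtures, the only rival of $P$ is obtained by exchanging the labels. By symmetry and convexity the best $s$ is then $1/2$, and $\alpha(P)$ is the exponent in (1).

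For finitely many hypotheses, the least pairwise Chernoff information is known to govern the error (Leang and Johnson, 1997). To treat arbitrary models we use tests between small sets, as in Birgé (1983), built from the clipped likelihood ratio of Huber (1965).

**Lemma 1.** *There is an increasing function $\delta(\zeta)>0$ on $(0,1)$ with the following property. For any $P$ and $Q$, some test based on $l$ labeled samples has error probability at most $(e^{-\mathrm{Ch}(P,Q)}+\zeta)^l$ under every $P'$ with $\|P'-P\|\le\delta(\zeta)$ and every $Q'$ with $\|Q'-Q\|\le\delta(\zeta)$.*

**Proof.** The function $Z(s)=\int p^{1-s}q^s$ is convex and at most 1 on $(0,1)$. Let $z$ be its infimum, choose $s_0$ with $Z(s_0)\le z+\zeta/4$, and put $s=(1-\zeta/4)s_0+\zeta/8$. Then $s$ and $1-s$ are at least $\zeta/8$, and $Z(s)\le z+\zeta/2$.

Put $\Lambda=(8/\zeta)\log(4/\zeta)$ and $\delta(\zeta)=\zeta e^{-\Lambda}/4$. Let $\phi$ be $\log(q/p)$ clipped to $[-\Lambda,\Lambda]$, with $\phi=0$ where $p=q=0$. Then

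$$E_{P'}e^{s\phi}\le Z(s)+e^{-s\Lambda}+\delta(\zeta)e^{\Lambda}\le z+\zeta,$$

and likewise $E_{Q'}e^{-(1-s)\phi}\le z+\zeta$. Decide for $Q$ when $\sum_i\phi(X_i,\theta_i)>0$, and apply Markov's inequality. □

Call a model *regular* if any two members $P,Q$ with the same marginal are either rivals or satisfy $e_P\le c\,e_Q$ for some constant $c=c(P,Q)$. Identifiable mixtures form a regular model. So does any model in which each posterior is bounded away from $1/2$.

**Theorem 4.** *Let $\varepsilon\in(0,1)$, and let $a$ be a bounded function on $\mathcal P$ with $0\le a\le\alpha$.*

*(i) For every model, some rule has $\Delta_A(P;l,\infty)=O(e^{-(1-\varepsilon)a(P)l})$ for all $P\in\mathcal P$.*

*(ii) Let $\mathcal P$ be σ-compact, regular and countably identifiable at rate $r$. Let the sets $\{a>t\}$ be σ-compact, as they are when $a$ is continuous. Then some rule has*

$$\Delta_A(P;l,u)=O\big(e^{-(1-\varepsilon)a(P)l}+r(u)\big)\quad\text{for all }P\in\mathcal P.$$

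*(iii) If $P$ and $Q$ are rivals, then, uniformly over all rules and all $u\le\infty$,*

$$\Delta_A(P;l,u)+\Delta_A(Q;l,u)\ge e^{-l\,\mathrm{Ch}(P,Q)+o(l)}.$$

**Proof.** Parts (i) and (ii) share a construction. For (i), carry it out separately in each $\mathcal P_\mu$, whose members have densities with respect to $\mu$.

Let $B$ bound $a$. For rational $t\in(0,B]$ put $\zeta_t=\varepsilon te^{-B}/2$, so that

$$e^{-t}+\zeta_t\le e^{-t}(1+\varepsilon t/2)\le e^{-(1-\varepsilon/2)t}.$$

By separability, $\{a>t\}$ is a countable union of sets of diameter at most $\delta(\zeta_t)$. Call these the *cells* of level $t$. List the cells of all levels as $K_1,K_2,\dots$, with levels $t_1,t_2,\dots$.

Say that $j$ and $k$ are *opposed* if $K_j\times K_k$ contains a pair of rivals. Such a pair has Chernoff information at least $t=\max\{t_j,t_k\}$, and both cells have diameter at most $\delta(\zeta_t)$. Lemma 1 gives a test between the two cells with errors at most $e^{-(1-\varepsilon/2)tl}$. In particular no index is opposed to itself. Fix one test for each opposed pair.

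An index $k\le l$ *survives* if it wins against every opposed index $j\le l$. Two opposed indices cannot both survive.

Let $P$ be the true law. We may assume $a(P)>0$. Choose a cell $K_k\ni P$ with $(1-\varepsilon/2)t_k>(1-\varepsilon)a(P)$. For $l\ge k$,

$$\Pr\{k\text{ does not survive}\}\le le^{-(1-\varepsilon/2)t_kl}=O\big(e^{-(1-\varepsilon)a(P)l}\big).\tag{13}$$

In the rules below, the decision is arbitrary if no index qualifies.

(i) Let $G_j^+$ and $G_j^-$ be the essential unions over $Q\in K_j$ of $\{\pi_Q>1/2\}$ and $\{\pi_Q<1/2\}$, respectively. If $j$ and $k$ are not opposed, then $G_j^+\cap G_k^-$ and $G_j^-\cap G_k^+$ are null. Take the least surviving $j$ with $X_0\in G_j^+\cup G_j^-$, and decide class 1 exactly when $X_0\in G_j^+$.

Suppose that $k$ survives. Almost every $x$ with $\pi_P(x)>1/2$ lies in $G_k^+$. For such $x$ the index $j$ exists and is not opposed to $k$. Apart from a null set, $x\notin G_j^-$, and the decision is 1. Similarly the decision is 2 almost everywhere on $\{\pi_P<1/2\}$. The excess risk is then zero, and (13) proves (i).

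(ii) By intersecting with compact sets, closed balls and the closed sets (12), we may arrange that each cell $K_j$ is compact and has a label-free rule $U_j$ with excess risk $O(r(u))$ on it. Call $j$ *plausible* if

$$\inf_{Q\in K_j}|\hat\mu-\mu_Q|_\infty\le u^{-1/4}.$$

Use $U_j$ for the least $j$ that survives and is plausible.

By (6), $|\hat\mu-\mu_P|_\infty\le u^{-1/4}$ except with probability $O(r(u))$. Suppose that this holds and that $k$ survives. Then $k$ is plausible, so the chosen $j$ is at most $k$ and is not opposed to $k$.

If a cell contains no law with marginal $\mu_P$, compactness keeps its marginals at a positive distance from $\mu_P$. Only finitely many cells precede $k$, so for large $u$ the chosen cell contains some $Q_j$ with marginal $\mu_P$. This $Q_j$ is not a rival of $P$, and the unlabeled sample has the same distribution under both laws. Regularity gives

$$\Delta_{U_j}(P;u)\le c\,\Delta_{U_j}(Q_j;u)=O(r(u)).$$

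Summing over the at most $k$ such indices, and adding the probabilities of the two exceptional events, proves (ii). Small values of $l$ or $u$ are absorbed in the constant.

(iii) The unlabeled data have the same distribution under $P$ and $Q$. By (4), the sum of the excess risks is at least $\rho\int\min\{p^{\otimes l},q^{\otimes l}\}$. By the theorem of Chernoff (1952), this integral is $e^{-l\,\mathrm{Ch}(P,Q)+o(l)}$. □

For a given choice of $u$ as a function of $l$, let the *best exponent* be the supremum of the $t\ge0$ for which some rule has excess risk $O(e^{-tl})$ throughout $\mathcal P$. Let $\gamma^*$ be the supremum of the $\gamma>0$ for which $\mathcal P$ is countably identifiable at rate $u^{-\gamma}$, with $\gamma^*=0$ if there is none.

**Corollary 2.** *For $u=\infty$, the best exponent of every model is $\alpha^*$. For $u=\lceil e^{\beta l}\rceil$ with $\beta>0$, the best exponent of every model is at most*

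$$\min\{\alpha^*,\beta\gamma^*\},$$

*with equality if the model is σ-compact and regular.*

**Proof.** Attainability follows from Theorem 4(i) and (ii), with $a$ constant. An attainable $t$ is at most $\alpha^*$ by (iii). If $t>0$ is attainable with $u=\lceil e^{\beta l}\rceil$, then (10) gives a rule with excess risk $O(e^{-tl}+u^{-t/\beta})$. Corollary 1 yields $\gamma^*\ge t/\beta$. □

It remains to separate exponential from nearly exponential decay when the exponent may depend on the law. Write $\lambda_P=\log(\pi_P/(1-\pi_P))$, and assume that

$$\int|\lambda_P|\,d\mu_P<\infty\quad\text{for each }P\in\mathcal P.\tag{14}$$

For a mixture with $0<\eta<1$, this says that $D(f_1\|f_2)$ and $D(f_2\|f_1)$ are finite.

**Theorem 5.** *Assume (14).*

*(i) Some rule has $\Delta_A(P;l,\infty)=O(e^{-t(P)l})$, with $t(P)>0$, throughout $\mathcal P$ if and only if $\alpha(P)>0$ for every $P$.*

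*(ii) Let $\mathcal P$ be σ-compact and regular, and let $r$ be a rate. The bound $O(e^{-t(P)l}+r(u)^{1-\varepsilon})$, with $t(P)>0$, is attainable throughout $\mathcal P$ for every $\varepsilon\in(0,1)$ if and only if condition (b) of Theorem 3 holds and $\mathcal P$ is a countable union of compact sets on each of which $\alpha$ has a positive lower bound.*

**Proof.** Sufficiency follows from Theorem 4. In (i) take $a=\min\{\alpha,1\}$. In (ii), if $\alpha\ge c_n\in(0,1]$ on the $n$th compact set, let $a(P)$ be the supremum of $c_n$ over the sets containing $P$.

For necessity, let $A$ attain the stated bound, with exponent $t$ at $P$. In (ii), let $u$ grow with $l$ so that $r(u)^{1-\varepsilon}\le e^{-tl}$. We claim that every rival $Q\in\mathcal P$ of $P$ has $D(Q\|P)\ge t$.

Otherwise choose $t'$ with $D(Q\|P)<t'<t$. By the law of large numbers, the event $E_l=\{q^{\otimes l}\le e^{t'l}p^{\otimes l}\}$ has $Q$-probability tending to 1. But (4) gives

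$$\rho\,Q^{\otimes l}(E_l)\le\Delta_A(Q;l,u)+e^{t'l}\Delta_A(P;l,u)\to0,$$

which proves the claim.

Let $H$ be the binary entropy function, and let $w=\int|\pi_P-\pi_Q|\,d\mu_P$, the total variation distance between $P$ and $Q$. By (14) there is an integer $M$ with

$$\int(|\lambda_P|-M)^+\,d\mu_P\le t/2.\tag{15}$$

The inequality $|H(x)-H(y)|\le H(|x-y|)$ and the concavity of $H$ give

$$t\le D(Q\|P)=\int\big[H(\pi_P)-H(\pi_Q)+(\pi_P-\pi_Q)\lambda_P\big]\,d\mu_P\le H(w)+Mw+t/2.$$

Hence $w\ge w_0$ for some $w_0>0$ depending only on $t$ and $M$. Since $\int\sqrt{pq}\le\sqrt{1-w^2}$, we obtain $\alpha(P)\ge w_0^2/2$. This proves (i).

In (ii), condition (b) follows from Corollary 1. For integers $m,M$ and rational $t>0$, consider the members of $\mathcal P$ that satisfy (15) and

$$\Delta_A(P;l,u)\le m\big(e^{-tl}+r(u)^{1-\varepsilon}\big)\quad\text{for all }l,u.$$

These countably many sets cover $\mathcal P$. They are relatively closed, by (5) and Fatou's lemma, and hence σ-compact. On each of them $\alpha\ge w_0^2/2$. □

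**Example 2.** Let $X$ be uniform on $[0,1]$. Let the posterior be $3/4$ to the left of $s$ and $1/4$ to the right, where $s$ ranges over a Borel set $S\subset[0,1]$. Distinct values $s,s'$ give rivals, with Chernoff information $-\log(1-(1-\sqrt3/2)|s-s'|)$.

Exponential decay is therefore attainable exactly when every point of $S$ is isolated. Nearly exponential decay is attainable exactly when $S$ is countable. If $S$ is uncountable, there is a fixed subexponential rate that no rule attains.

## 5. Discussion and conclusions

In the procedure of Castelli and Cover, unlabeled data construct the candidate classifiers and labels choose among them. Theorem 1 shows that this division of work can be extracted from any rule whose excess risk is exponentially small in $l$. The two candidates become a countable list, and the polynomial exponent in $u$ is preserved. For analytic models, the existence of such a list is equivalent to nearly exponential decay.

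For regular σ-compact models, parametric or not, the law (2) holds in the sense of Corollary 2:

$$R(l,u)-R^*\approx e^{-\alpha^*l}+u^{-\gamma^*}.$$

The exponent $\alpha^*$ is found at $u=\infty$, and $\gamma^*$ is found with no labels. On this scale the two edges of the $(l,u)$ quadrant determine its interior, and a surplus of one kind of sample does not make up for a shortage of the other. When both exponents are positive and finite, each additional labeled sample is matched by multiplying the number of unlabeled samples by

$$e^{\alpha^*/\gamma^*}.$$

These results have limits. Apart from the finite-sample inequality (7), the risk bounds are asymptotic, with constants that depend on the law. The rules are not computationally efficient. The exact exponent for finite $u$ is established only for regular σ-compact models, and the criterion for strictly exponential decay only under (14). The removal of labels, the necessity of countable identifiability and the exponent $\alpha^*$ at $u=\infty$ require no assumption on the model.
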